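# Depth Thresholds for the Logical Expressiveness of Graph Neural Networks on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Graph neural networks (*GNNs*) [20] classify the nodes of a graph by repeatedly passing feature vectors along its edges. Which nodes they can tell apart is governed by the *Weisfeiler-Lehman* (*WL*) test [14, 21]. Which classifiers they can express is a finer question, raised by Barceló et al. [1]. They showed that aggregate-combine GNNs (*AC-GNNs*) capture the description logic $\mathcal{ALCQ}$, and that GNNs with global readouts (*ACR-GNNs*) capture $\mathrm{FOC}_2$, first-order logic (FO) with two variables and counting. On arbitrary graphs, ACR-GNNs capture further FO classifiers, as Hauke and Wałęga discovered [9]. On graphs of bounded degree, such as molecules, Funk and Kojelis proved that they do not, provided that the number of layers is fixed [7].

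We let the number of layers grow with the number $n$ of nodes, and ask: how deep must a GNN be before it captures a logical classifier outside $\mathrm{FOC}_2$? We answer this up to constant factors on graphs of bounded degree, both for FO and for monadic second-order logic (MSO).

| ACR-GNN architecture | FO | MSO |
|---|---|---|
| arbitrary functions | $\log\log n$ | $\log\log\log n$ |
| one iterated layer, ReLU, rational weights | $(\log n)^{1/3}$ | $(\log\log n)^{1/3}$ |
| one iterated layer, truncated ReLU, rational weights | $(\log n)^{1/2}$ | $(\log\log n)^{1/2}$ |
| one iterated layer, truncated ReLU, integer weights | $\log n$ | $\log\log n$ |

Table 1: The depth $\tau(n)$ at which ACR-GNNs leave $\mathrm{FOC}_2$ on graphs of bounded degree.

On the negative side, for every degree bound, the classifiers of each logic captured with $o(\tau(n))$ layers are exactly those of $\mathrm{FOC}_2$. Constantly many layers therefore suffice for all of them. On the positive side, for a suitable degree bound and set of colors, $O(\tau(n))$ layers capture a classifier outside $\mathrm{FOC}_2$.

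All eight lower bounds follow from one theorem that mentions no architecture. On graphs of bounded degree, an FO classifier is either in $\mathrm{FOC}_2$, and can be computed by deterministic message passing with $O(1)$ bits per node, or it needs $\Omega(\log n)$ bits for infinitely many $n$. For MSO the gap extends to $\log\log n$. Both gaps survive when nodes have unique identifiers from $\{1,\dots,n^2\}$. Thus $\mathrm{FOC}_2$, which entered the subject through the WL test, remains the exact boundary in a model that the WL test does not limit.

Loukas [13] used communication arguments to bound the depth and width of GNNs for particular problems; our bound applies to every FO or MSO classifier outside $\mathrm{FOC}_2$. Rosenbluth and Grohe [18] study iterated networks of unrestricted depth. Gap theorems are known in distributed computing for locally checkable labelings [3], and for local certification on paths, cycles and trees [2]. As in the latter work, our argument shrinks a smallest hard instance.

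## 2 Graph Neural Networks

Graphs are finite, simple and undirected, and each node has a color from a fixed finite set Col. For $\Delta\ge2$, let $\mathcal G_\Delta$ be the class of graphs of maximum degree at most $\Delta$. Logarithms are binary. Hidden constants may depend on $\Delta$, Col, the formula and the fixed weights, but never on $n$.

An *ACR-GNN* starts from the one-hot encoding $\boldsymbol x_v^{(0)}$ of the color of $v$, padded with zeros, and computes

$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \mathrm{AGG}^{(i)}\{\!\!\{\boldsymbol x_u^{(i-1)}\mid u\in\mathcal N(v)\}\!\!\},\ \mathrm{READ}^{(i)}\{\!\!\{\boldsymbol x_u^{(i-1)}\mid u\in G\}\!\!\}\Big).$$

A classification function maps the last vector to true or false. All these functions are arbitrary. An *AC-GNN* has no readouts. A family $(\mathcal A_n)$ *captures* a node classifier on a class of graphs if each $\mathcal A_n$ computes it on all graphs of the class with at most $n$ nodes.

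In an *iterated network*, called simple and homogeneous in [1], each $\mathcal A_n$ repeats the same fixed layer

$$\boldsymbol x_v\ \leftarrow\ f\Big(\boldsymbol x_v\boldsymbol C+\sum_{u\in\mathcal N(v)}\boldsymbol x_u\boldsymbol A+\sum_{u\in G}\boldsymbol x_u\boldsymbol R+\boldsymbol b\Big)$$

some number $L(n)$ of times. The weights are rational, and $f$ is either $\mathrm{ReLU}(z)=\max(z,0)$ or the *truncated ReLU* $\sigma(z)=\min(\max(z,0),1)$.

For the WL test, let $\mathrm{wl}_0(v)$ be the color of $v$, and let $\mathrm{wl}_{i+1}(v)$ consist of $\mathrm{wl}_i(v)$ and the multiset of the values of $\mathrm{wl}_i$ at the neighbors of $v$.

We compare architectures by how much they communicate. A *protocol* has a fixed number of rounds, each with a positive message length. In a round, every node computes a bit string of that length from its color and everything it has received so far. It then receives the multiset of the strings of its neighbors and the multiset of the strings of all nodes. After the last round it outputs true or false. All nodes use the same deterministic functions, which are otherwise unrestricted. The *transcript* of a node is the sequence of strings it sends, and the *cost* of the protocol is the total length of a transcript. Families of protocols capture classifiers as above.

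**Proposition 2.1.** *On $\mathcal G_\Delta$, a network with $L$ layers can be simulated by a protocol of cost*

- *(a) $2^{O(L)}$, if it is an arbitrary ACR-GNN;*
- *(b) $O(L^3)$, if it is iterated and uses ReLU;*
- *(c) $O(L^2)$, if it is iterated and uses $\sigma$;*
- *(d) $O(L)$, if it is iterated and uses $\sigma$ and integer weights.*

## 3 Deep GNNs and Logics

A formula $\alpha(v)$ with one free variable is a node classifier, and we write $\alpha(G,v)$ for its truth value. The logic $\mathrm{FOC}_2$ has two variables and the quantifiers $\exists^{\ge k}$. Its fragment $\mathcal{ALCQ}$ is generated from the colors by Boolean connectives and the construct "at least $k$ neighbors satisfy $\varphi$". MSO extends FO with quantifiers over sets of nodes. For example, "$v$ has two blue neighbors" is in $\mathcal{ALCQ}$, "$v$ is red and some node is blue" is in $\mathrm{FOC}_2$, and "a blue node is reachable from $v$" is in MSO.

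**Proposition 3.1** (Barceló et al. [1]). *Every unary $\mathrm{FOC}_2$ formula is captured by an iterated network with $\sigma$, integer weights and constantly many layers. For $\mathcal{ALCQ}$ formulas no readout is needed.*

**Proposition 3.2** (Funk and Kojelis [7]). *An FO formula captured on $\mathcal G_\Delta$ by a single ACR-GNN of fixed depth is equivalent on $\mathcal G_\Delta$ to an $\mathrm{FOC}_2$ formula.*

Our proofs do not use Proposition 3.2. Before extending it, we consider networks without readouts. For these, depth adds no FO classifiers [1, 16], and at constant depth MSO gives nothing beyond FO (see [11]). We show that the latter persists at every sublinear depth. This result needs no degree bound.

**Theorem 3.3.** *An MSO formula is captured on all graphs by AC-GNNs with $o(n)$ layers if and only if it is equivalent to an $\mathcal{ALCQ}$ formula. With $n$ layers, AC-GNNs capture an MSO formula outside $\mathcal{ALCQ}$.*

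Readouts change the situation, because they let a network verify that a local pattern occurs only once in the graph. This raises two questions: (1) How much depth, or communication, can an ACR-GNN use while remaining within $\mathrm{FOC}_2$? (2) Does it capture anything new as soon as it has more? We answer both next.

## 4 $\mathrm{FOC}_2$ and ACR-GNN Classifiers of Growing Depth

Our main theorem answers the first question.

**Theorem 4.1.** *Let $\varepsilon=1/(8\Delta)$, and let $\alpha$ be captured on $\mathcal G_\Delta$ by protocols of cost $b(n)$. Suppose that either*

- *$\alpha$ is in FO and $b(n)\le\varepsilon\log n$ for all large $n$, or*
- *$\alpha$ is in MSO and $b(n)\le\varepsilon\log\log n$ for all large $n$.*

*Then $\alpha$ is equivalent on $\mathcal G_\Delta$ to an $\mathrm{FOC}_2$ formula.*

The idea is as follows. If $\alpha$ is not in $\mathrm{FOC}_2$, then for every $R$ there is a graph in which $\alpha$ changes when we cross two edges that look alike after $R$ rounds of WL. Take a smallest such graph. A cheap protocol has few transcripts, so almost all of this graph can be rewired without the protocol noticing. We rewire it until part of it is redundant for the formula, and then delete that part, contradicting minimality.

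The proof uses the $n$-th protocol only on graphs with exactly $n$ nodes. It therefore also covers networks that are told the size of their input, or are run for $L(|G|)$ layers.

The next result answers the second question. By Proposition 2.1(d), it also shows that both bounds of Theorem 4.1 are optimal up to the constant.

**Theorem 4.2.** *Fix an architecture and a logic in Table 1, and let $\tau$ be the corresponding entry.*

- *(a) For all $\Delta$ and Col, a formula of the logic is captured on $\mathcal G_\Delta$ with $o(\tau(n))$ layers if and only if it is equivalent on $\mathcal G_\Delta$ to an $\mathrm{FOC}_2$ formula.*
- *(b) For some $\Delta$ and Col, there is a formula of the logic that is captured on $\mathcal G_\Delta$ with $O(\tau(n))$ layers and is not equivalent on $\mathcal G_\Delta$ to any $\mathrm{FOC}_2$ formula.*

The formulas in (b) describe graphs that spell out the run of a binary counter, each value being written on the leaves of a binary tree. To verify such a graph, a network must compare the values of adjacent trees. The thresholds reflect how many digits each architecture can move in $L$ layers. In particular, on graphs of bounded degree ReLU and truncated ReLU capture the same FO classifiers at constant depth, but can differ at depth $O((\log n)^{1/3})$.

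Finally, in a protocol *with identifiers*, the nodes hold distinct numbers from $\{1,\dots,n^2\}$. A node may use its own number in computing its messages and its output, and the outputs must be correct for every assignment.

**Theorem 4.3.** *Theorem 4.1 also holds for protocols with identifiers. Moreover, such protocols capture every FO formula on $\mathcal G_\Delta$ with cost $O(\log n)$.*

So with identifiers, FO classifiers on $\mathcal G_\Delta$ fall into exactly two classes. Those in $\mathrm{FOC}_2$ have constant cost. All others have cost $O(\log n)$, and none of them has cost $o(\log n)$.

## 5 Concluding Remarks

The degree bound cannot be dropped from Theorem 4.2(a), since without it constant depth already exceeds $\mathrm{FOC}_2$ for arbitrary and for ReLU networks [7, 9]. Our lower bounds concern exact, deterministic classification, and do not cover random node features. The classifiers that attain the thresholds are constructed for this purpose, and we make no claim that training finds the corresponding networks. We leave open the constant factors, and the thresholds for real weights or smooth activations.

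## A Proof of Proposition 2.1

We bound the number of possible features; a count of this kind is also used in [10].

(a) In round $i$ each node sends its value of $\mathrm{wl}_{i-1}$, which takes $2^{O(i)}$ bits. By induction, $\boldsymbol x_v^{(i)}$ is determined by $\mathrm{wl}_i(v)$ and the global multisets of the first $i$ rounds.

(b) Let $Q$ be a common denominator of the weights. The vector $\boldsymbol g_i=\sum_{u\in G}\boldsymbol x_u^{(i-1)}\boldsymbol R+\boldsymbol b$ is the same at all nodes. ReLU returns either its argument or $0$. Hence, by induction, each coordinate of $\boldsymbol x_v^{(i)}$ is a linear combination of $1$ and the coordinates of $\boldsymbol g_1,\dots,\boldsymbol g_i$, with coefficients in $Q^{-i}\mathbb Z$. As the degree is bounded, the coefficients have absolute value $2^{O(i)}$. In round $i+1$ each node sends these $O(i)$ coefficients, using $O(i^2)$ bits. From the global multiset every node computes $\boldsymbol g_{i+1}$, and then its own new coefficients.

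(c) The coordinates of $\boldsymbol x_v^{(i)}$ lie in $Q^{-i}\mathbb Z\cap[0,1]$, so this vector can be sent with $O(i)$ bits.

(d) All coordinates are $0$ or $1$. ∎

## B Proof of Theorem 3.3

We treat a pointed graph as a graph with a marked node, and $\alpha$ as a sentence of some quantifier rank $q$. The *type* of a graph with marks is the set of MSO sentences of rank at most $q$ that it satisfies. We write $tB$ for $t$ disjoint copies of $B$, and use two standard facts (see [12]).

- **(M1)** There are finitely many types. The type of a disjoint union is determined by the types of its parts. The type obtained by erasing a mark, or by joining all nodes with one mark to all nodes with another, is determined by the original type.
- **(M2)** There is $t\ge1$ such that $tB$ and $(t+1)B$ have the same type for every $B$.

For (M2), fix $B$. A sentence about $tB$ translates into an MSO sentence about a bare $t$-element set, whose truth value is eventually constant. By (M1), it suffices to consider one $B$ of each type.

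Suppose that AC-GNNs with $L(n)=o(n)$ layers capture $\alpha$. Then

> $(*)$ $\alpha$ agrees on any two pointed graphs that have at most $n$ nodes and the same value of $\mathrm{wl}_{L(n)}$ at their points.

Let $R$ be the square of the number of types. We first turn any $(G,v)$ into a tree of depth at most $R$ rooted at $v$, preserving $\alpha$ and $\mathrm{wl}_R(v)$.

*Making nearby edges bridges.* Call a walk from $v$ *bad* if it has length at most $R$ and its last edge is not a bridge. Let $xy$ be the last edge of a bad walk. Take copies of $G-xy$ indexed by $-D,\dots,D$, and add the edges $x_iy_{i+1}$ for $-D\le i<D$. The projection to $G$ is bijective on all neighborhoods except those of $y_{-D}$ and $x_D$, so $\mathrm{wl}_D(v_0)=\mathrm{wl}_D(v)$. Choose $D\ge R$ with $L((2D+1)|G|)\le D$. By $(*)$, passing to the new graph with point $v_0$ preserves $\alpha$.

Walks of length at most $R$ from $v_0$ correspond bijectively to those from $v$. Edges that project to $xy$ or to a bridge are bridges, so the number of bad walks decreases. Repeat until there are none, and discard the components not containing the point, which $(*)$ allows. We obtain a tree of depth at most $R$, with disjoint graphs attached at its nodes of depth $R$.

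*Removing the attached graphs.* Remove them one at a time. Suppose that the removal at $u_R$ changes $\alpha$, and let $u_0,\dots,u_R$ be the path from the root. Let $S_i$ and $S_i'$ be the pointed graphs hanging from $u_i$ before and after the removal. There are $i<j$ such that $S_i,S_j$ have the same type and $S'_i,S'_j$ have the same type. Insert $k$ further copies of the portion between $u_i$ and $u_j$ in both graphs. By (M1), $\alpha$ still differs on them. But they have $O(k)$ nodes and coincide up to distance $k$ from the root, contradicting $(*)$ for large $k$.

*Trees of depth at most $R$.* Call two nodes *$k$-equivalent* if they satisfy the same $\mathcal{ALCQ}$ formulas of depth at most $k$ with counting thresholds at most $t+1$. There are finitely many classes, each definable in $\mathcal{ALCQ}$, and $\mathrm{wl}_k$ determines the class.

Let $u,u'$ have depth $i$ in trees of depth at most $R$. Suppose that they are $(R-i)$-equivalent, and that so are their parents if $i>0$. We claim that their subtrees have the same type. This is clear for $i=R$. For $i<R$, discount the parents: the numbers of children of $u$ and $u'$ in each $(R-i-1)$-class are then equal or both at least $t$. The claim follows by downward induction, (M1) and (M2).

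Thus $\alpha$ is a union of $R$-equivalence classes, and so it is in $\mathcal{ALCQ}$. The converse is Proposition 3.1. Finally, $n$ layers compute whether a blue node is reachable, which no $\mathcal{ALCQ}$ formula does on long paths. ∎

## C Proof of Theorem 4.1

All graphs in this appendix have degree at most $\Delta$. In a *labeled graph*, each node has a label that determines its color. The *star* of a node consists of its label and the multiset of the labels of its neighbors. The *histogram* $\mathbf h(G)$ counts the nodes with each star. A *rewiring* of $G$ is a graph on the same labeled nodes in which every node keeps its star.

**Observation C.1.**

(a) If the labels of $G$ determine the transcripts of a protocol on $G$, then the protocol has the same outputs on every rewiring of $G$.

(b) If $G$ is labeled by $\mathrm{wl}_R$, its stars are its values of $\mathrm{wl}_{R+1}$. Conversely, if every star of a labeled graph $H$ is the value of $\mathrm{wl}_{R+1}$ at a node of some graph, then the labels of $H$ are its own values of $\mathrm{wl}_R$.

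Both parts follow by induction on the rounds.

### C.1 Operations on labeled graphs

The first lemma adapts the classical use of edge exchanges to avoid short cycles [4]. In a multigraph, loops count twice towards degrees and stars, and loops and parallel edges form cycles of length $1$ and $2$. The *kind* of an edge is the unordered pair of the labels of its ends. Put $K_g=2\Delta^{g+2}$.

**Lemma C.2.** *Let $g\ge2$. Every labeled multigraph has a rewiring in which each edge on a cycle of length at most $g$ is of a kind that occurs at most $K_g$ times. If the multigraph is simple, so is the rewiring.*

*Proof.* Among all multigraph rewirings, choose one that lexicographically minimizes $(c_1,\dots,c_g)$, where $c_\ell$ is the number of cycles of length $\ell$. This preserves simplicity.

Suppose that a shortest cycle through an edge $xy$ has length $\ell\le g$, and that the kind of $xy$ occurs more than $K_g$ times. At most $K_g$ edges have an end within distance $g$ of $\{x,y\}$. So there is an edge $x'y'$ with both ends farther away, where $x'$ has the label of $x$ and $y'$ that of $y$. Replacing $xy,x'y'$ by $xy',x'y$ gives a rewiring and destroys a cycle of length $\ell$.

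No cycle of length at most $\ell$ is created. Such a cycle cannot contain an old path from $\{x,y\}$ to $\{x',y'\}$. It must therefore use both new edges and an old path from $x$ to $y$ of length at most $\ell-2$. That path and $xy$ would have formed a cycle shorter than $\ell$. Hence the vector decreases, a contradiction. ∎

Next we describe histograms by linear equations, as is customary for counting logics [17]. For a vector $\mathbf y$ indexed by stars, let $e_{ij}(\mathbf y)$ be the sum, over the stars with center label $i$, of the entry of $\mathbf y$ times the number of neighbors labeled $j$. An integer vector is *balanced* if $e_{ij}=e_{ji}$ and $e_{ii}$ is even for all $i,j$. Histograms and their differences are balanced. Put $\kappa=2K_2+2$.

**Lemma C.3.** *A balanced vector whose nonzero entries are all at least $\kappa$ is the histogram of a simple graph.*

*Proof.* Create nodes with the prescribed stars and pair their half-edges, which is possible by balance. Every kind that occurs in the resulting multigraph occurs at least $\kappa/2>K_2$ times. Apply Lemma C.2 with $g=2$. ∎

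**Lemma C.4.** *Let $s\ge1$ and $m=(s+1)^{\Delta+1}$. There is $N=2^{O(m\log m)}$ with the following property. For every graph $G$ with $n\ge1$ nodes and at most $s$ labels, there is a nonempty labeled graph $B$ with at most $N$ nodes, each of whose stars occurs at least $n/N$ times in $G$.*

*Proof.* There are at most $m$ stars. The histogram of $G$ lies in the cone defined by $\mathbf y\ge0$ and the equations $e_{ij}(\mathbf y)=e_{ji}(\mathbf y)$, whose coefficients are integers of absolute value at most $\Delta$. By Cramer's rule, each extreme ray has an integer generator with entries at most $D=(m\Delta)^m$. By Carathéodory's theorem, $\mathbf h(G)$ is a nonnegative combination of at most $m$ generators. Summing coordinates shows that some generator $\mathbf y$ has coefficient at least $n/(m^2D)$. By Lemma C.3, $\kappa\mathbf y$ is the histogram of a graph $B$. Take $N=\kappa m^2D$. ∎

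**Detaching a graph.** Let $\rho\ge3$, and let $X$ be a set of nodes of $G$. A *$\rho$-placement of $B$ avoiding $X$* is a star-preserving injection $\iota$ from the nodes of $B$ to those of $G$, whose images are at distance greater than $\rho$ from each other and from $X$. It can be chosen greedily if every star of $B$ occurs more than $\Delta^{\rho+1}(|X|+|B|)$ times in $G$. In particular, for the graph $B$ of Lemma C.4, the graph $kB$ can be placed whenever

$$n>N\Delta^{\rho+1}(|X|+kN).\tag{1}$$

Given a placement, choose for each node $p$ of $B$ a label-preserving bijection $q\mapsto p_q$ from the neighbors of $p$ to those of $\iota(p)$. Remove all edges at the images. For every edge $pq$ of $B$, add the edges $\iota(p)\iota(q)$ and $p_q\,q_p$.

Every node keeps its star. The result is simple, because the neighborhoods of distinct images were disjoint and nonadjacent. It is thus a rewiring of the form $G^-\sqcup B$, and we say that $B$ has been *detached*. Only the images and their neighbors have their edges changed; we call these nodes *touched*. The new edges of $G^-$ are pairwise disjoint.

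### C.2 Shrinking a smallest witness

A *switch* replaces two disjoint edges $xy,x'y'$ by two non-edges $xy',x'y$. It is an *$R$-switch* if $\mathrm{wl}_R(x)=\mathrm{wl}_R(x')$ and $\mathrm{wl}_R(y)=\mathrm{wl}_R(y')$. An *$R$-witness* is a triple $(G_0,G_1,v)$ such that $G_1$ arises from $G_0$ by an $R$-switch and $\alpha(G_0,v)\ne\alpha(G_1,v)$.

**Lemma C.5.** *Under either hypothesis of Theorem 4.1, there is an $R$ for which no $R$-witness exists.*

*Proof.* Suppose otherwise. For large $R$, take an $R$-witness $(G_0,G_1,v)$ with the least number $n$ of nodes, and consider the $n$-th protocol.

Within a fixed graph, the message of a node in round $i$ is determined by its value of $\mathrm{wl}_{i-1}$. If the protocol had at most $R+1$ rounds, Observation C.1(a) would give equal outputs on $G_0$ and $G_1$. Hence $b(n)\ge R+2$. In particular, $n$ tends to infinity with $R$. No hidden constant below depends on $R$.

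Let $F$ be the set of nodes within distance $R$ of $\{v,x,y,x',y'\}$. It is the same in both graphs, and

$$|F|\le5\Delta^{R+1}\le5\Delta^{b(n)}.$$

If we make the same modification in both graphs, keeping $F$ and all edges at $F$ unchanged, the results are still related by an $R$-switch.

Label each node by its color and its two transcripts, on $G_0$ and on $G_1$. There are $s\le|\mathrm{Col}|\,4^{b(n)}$ labels. By Observation C.1(a), rewiring $G_i$ with respect to these labels preserves $\alpha(G_i,v)$.

*The MSO case.* Here $m=(s+1)^{\Delta+1}=O((\log n)^{3/8})$. So Lemma C.4, applied to $G_0$, gives a graph $B$ with $N=n^{o(1)}$. Also $|F|=n^{o(1)}$. Let $t$ be as in (M2). For large $R$, inequality (1) yields a $3$-placement of $(t+1)B$ avoiding $F$. It is a placement in $G_1$ as well, and we detach it in the same way from both graphs. Then

$$\alpha(G_i,v)=\alpha(G_i^-\sqcup(t+1)B,\,v)=\alpha(G_i^-\sqcup tB,\,v)\qquad(i=0,1).$$

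The graphs on the right form a smaller $R$-witness, a contradiction.

*The FO case.* We use Hanf's theorem in the form given in [5]. There are $r,T\ge1$ such that $\alpha$ agrees on two pointed graphs of degree at most $\Delta$ whenever every isomorphism type of $r$-ball occurs equally often in both, or at least $T$ times in both. Here the point is treated as a mark. Put $g=2r+2$, and assume $R\ge r$.

Apply Lemma C.2 to the labeled graph $G_0-F=G_1-F$, and substitute the result into both graphs. We obtain an $R$-witness of the same size, which we again call $(G_0,G_1,v)$. Let $X$ consist of the nodes within distance $g$ of $F$ and the nodes on cycles of length at most $g$ in $G_0-F$. Then $X$ contains every cycle of length at most $g$ of either graph, and

$$|X|\le\Delta^{g+1}|F|+2K_gs^2=O(n^{1/4}).$$

Now relabel the nodes by $\mathrm{wl}_r$, which is the same in both graphs by Observation C.1(b). The number of labels is constant, so Lemma C.4 gives a graph $B$ with $N$ constant. For large $R$, inequality (1) yields a $g$-placement of $(T+1)B$ avoiding $X$. Detach just one copy of $B$, in the same way from both graphs, and delete it. Call the results $G_i^-$. We show that $\alpha(G_i^-,v)=\alpha(G_i,v)$.

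First, no cycle of length at most $2r+1$ in $G_i^-$ uses a new edge. Otherwise, as the new edges are disjoint, it contains an old path of length between $1$ and $2r$ joining two former neighbors of deleted nodes. These deleted nodes were within distance $g$, so they coincide. That node lay on a cycle of length at most $g$, although it is outside $X$, which is impossible. Hence all cycles of length at most $2r+1$, in $G_i$ and in $G_i^-$, lie in $X$.

Second, every surviving node $u$ keeps the isomorphism type of its $r$-ball. If its ball in $G_i$ contains no touched node, it is unchanged. Otherwise $u$ is at distance greater than $r$ from $X$ in $G_i$. The same holds in $G_i^-$, since the $r$-balls around nodes of $X$ are unchanged. Both balls of $u$ then avoid $v$. Both are trees, because an $r$-ball that is not a tree contains a cycle of length at most $2r+1$.

By Observation C.1(b), $\mathrm{wl}_r(u)$ is unchanged. This value determines an $r$-ball that is a tree: match the nodes level by level, those at depth $j$ according to $\mathrm{wl}_{r-j}$, each time discounting the parent from the multiset of neighbors. So the two balls of $u$ are isomorphic.

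Finally, the ball of a deleted node is a tree avoiding $v$. Its $T$ counterparts in the other placed copies of $B$ survive, and have isomorphic balls. So Hanf's theorem applies, and $(G_0^-,G_1^-,v)$ is a smaller $R$-witness, a contradiction. ∎

### C.3 From switches to formulas

**Lemma C.6.** *An MSO formula $\alpha$ that has no $R$-witness is equivalent on $\mathcal G_\Delta$ to an $\mathrm{FOC}_2$ formula.*

*Proof.* Label all graphs by $\mathrm{wl}_R$. There are finitely many stars.

Two simple graphs on the same nodes with the same degrees are connected by a sequence of switches [6]. So are two bipartite graphs with the same sides and degrees, using switches that respect the sides [19]. Apply this to the edges of each kind separately. By Observation C.1(b), every rewiring is reached by $R$-switches. Therefore $\alpha(G,v)$ depends only on $\mathbf h(G)$ and the star of $v$.

Next, for every graph $B$ there is a number $T_B$ such that

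$$\alpha(G,v)=\alpha(G\sqcup B,v)\quad\text{if every star of $B$ occurs at least $T_B$ times in $G$.}\tag{2}$$

Indeed, for large $T_B$ we can detach $tB$ avoiding $v$. By (M2) we may then add a copy of $B$, and the result has the histogram of $G\sqcup B$.

We claim that, for some $j$, the value $\alpha(G,v)$ depends only on the star of $v$ and the coordinatewise minimum $\min(\mathbf h(G),j)$. Otherwise, for each $j$ there are $(G_j,v_j)$ and $(H_j,w_j)$ that agree on these data and differ on $\alpha$. Pass to a subsequence along which each coordinate of $\mathbf h(G_j)$ is constant or tends to infinity, and let $I$ be the set of coordinates of the second sort. The coordinates of $\mathbf h(H_j)$ in $I$ also tend to infinity, and its other coordinates eventually equal those of $\mathbf h(G_j)$.

The histograms of graphs with all their stars in $I$ generate a subgroup $Z$ of $\mathbb Z^I$. Finitely many of them, say those of $B_1,\dots,B_k$, already generate $Z$. Fix a large $j$, and then a much larger $j'$. The vectors

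$$\mathbf h(G_{j'})-\mathbf h(G_j)\qquad\text{and}\qquad\mathbf h(G_{j'})-\mathbf h(H_j)$$

are balanced, vanish outside $I$, and are at least $\kappa$ on $I$. By Lemma C.3 and Observation C.1(b), both belong to $Z$. Hence so does $\mathbf h(G_j)-\mathbf h(H_j)$.

We can therefore equalize the two histograms by adding copies of $B_1,\dots,B_k$ to $G_j$ and to $H_j$. Since $j$ is large, (2) shows that no addition changes $\alpha$. This contradiction proves the claim.

On $\mathcal G_\Delta$ each star is defined by an $\mathcal{ALCQ}$ formula $\varphi$. By the claim, $\alpha$ is a Boolean combination of formulas $\varphi(v)$ and $\exists^{\ge i}x\,\varphi(x)$ with $i\le j$. ∎

Lemmas C.5 and C.6 prove Theorem 4.1.

## D Proof of Theorem 4.2

One direction of (a) follows from Proposition 2.1 and Theorem 4.1. The other is Proposition 3.1, together with the identity $\sigma(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$.

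For (b) we define classes $\mathcal K_1$ and $\mathcal K_2$, used for FO and MSO respectively. The classifier accepts $(G,v)$ when $G$ belongs to the class.

### D.1 Counter graphs

Let $\beta\in\{1,2\}$. A color consists of a pair in $\mathbb Z_3^2$, a *side* (root, left or right), and five bits $d,\mathit{in},\mathit{out},p,c$. Let $xy$ be an edge. If the pair of $y$ minus the pair of $x$ is $(1,0)$, it is a *tree edge*, and $x$ is the *parent* of $y$. If the difference is $(0,1)$, it is a *link*; then $x$ is the *predecessor* $y^-$ of $y$, and $y$ is a *successor* of $x$. We impose four conditions, jointly called (L).

- **(L1)** Every edge is a tree edge or a link. Roots have no parent, and other nodes have exactly one. Each node has either no children, and is a *leaf*, or exactly one left and one right child. No root is a leaf.
- **(L2)** Each node has at most one predecessor, and either $0$ or $\beta$ successors. Both numbers are the same for a node and its parent. Linked nodes have the same side, and both or neither are leaves. Exactly one root has no predecessor.
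- **(L3)** Roots have $\mathit{in}=1$. If $x$ has left child $y$ and right child $z$, then $\mathit{in}(y)=\mathit{in}(x)$, $\mathit{in}(z)=\mathit{out}(y)$ and $\mathit{out}(x)=\mathit{out}(z)$. A leaf $x$ has $\mathit{out}(x)=\mathit{in}(x)\wedge d(x)$. It has $d(x)=d(x^-)\oplus\mathit{in}(x^-)$ if $x^-$ exists, and $d(x)=0$ otherwise. A root has successors exactly when its $\mathit{out}$ bit is $0$.
- **(L4)** Leaves have $p=1$, and $p(x)=p(y)\wedge c(y)$ for each child $y$ of $x$. Every node has $c(x)=c(x^-)\oplus p(x^-)$ if $x^-$ exists, and $c(x)=0$ otherwise. Nodes without successors have $p=c=1$.

These conditions are expressible in $\mathrm{FOC}_2$, and they bound the degree by $6$.

A *row* is a connected component of the tree edges. A row with a root is a binary tree. The *position* of one of its nodes is the sequence of sides leading to it from the root. The *value* of the row is the number whose binary digits are the bits $d$ of its leaves, the leftmost being least significant. The class $\mathcal K_\beta$ consists of the graphs satisfying (L) and the following.

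- **(G1)** Every row has a root, and all leaves of the graph have the same depth $h$.
- **(G2)** Linked nodes have the same position.
- **(G3)** If $x$ is the parent of $y$ and they have predecessors, then $x^-$ and $y^-$ lie in rows of equal value.

**Lemma D.1.** *Members of $\mathcal K_\beta$ are connected, and every $h\ge1$ occurs. A member with $n$ nodes has $2^h\le\log n$ if $\beta=1$, and $2^h\le\log\log n$ if $\beta=2$.*

*Proof.* Put $M=2^{2^h}$. By (L3), the bits $\mathit{in}$ and $\mathit{out}$ are the carries that arise when $1$ is added to the value of the row. So a row has successors exactly when its value is less than $M-1$.

If a row has predecessors, they all lie in rows of one value $i$, by (G3). By (G2) and (L3), the row then has value $i+1$. The unique row without predecessors has value $0$. Every node thus reaches this row through predecessors, so the graph is connected. Counting roots shows that there are $\beta^i$ rows of value $i$ for each $i<M$. Hence $n\ge M$ if $\beta=1$, and $n\ge2^M$ if $\beta=2$.

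For existence, take $\beta^i$ perfect trees of height $h$ and value $i$ for each $i<M$. Link each of them, position by position, to its own $\beta$ trees of the next value, if there is one. Use the pair (depth, value) modulo $3$. At height $j$ in a row of value $i$, let $c$ be the digit of weight $2^j$ in $i$, and let $p=1$ exactly when $2^j$ divides $i+1$. As $h<2^h$, the last rows have $p=c=1$, and all conditions hold. ∎

**Lemma D.2.** *The class $\mathcal K_1$ is definable in FO, and $\mathcal K_2$ in MSO. Neither is definable in $\mathrm{FOC}_2$ on $\mathcal G_6$.*

*Proof.* Let $\beta=1$, and consider the FO condition

- **(S)** if $x$ is the parent of $y$ and they have predecessors, then $x^-$ is the parent of $y^-$.

Members of $\mathcal K_1$ satisfy (S), as they have one row of each value.

Conversely, assume (L) and (S). The links partition the nodes into directed paths and cycles, which we call *lines*. By (S) and (L2), taking parents maps the line of a non-root node onto the line of its parent. This map is injective, since nodes on one line have the same side.

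Along a line, $c$ flips exactly after the nodes with $p=1$. A path begins with $c=0$ and ends with $p=c=1$. So on every line, path or cycle, exactly half of the nodes with $p=1$ have $c=1$. Let $\phi(x)$ be the fraction of nodes with $p=1$ on the line of $x$. By (L4), $\phi$ equals $1$ at leaves and halves from child to parent.

Every row has a leaf, since non-leaves have two children and nodes have at most one parent. Hence $\phi$ is positive throughout the row, which excludes cycles of parents. So the row has a root, and $\phi(\text{root})=2^{-j}$ for the depth $j$ of each of its leaves. Thus every row is a perfect tree.

By (S) and (L2), taking predecessors is a side-preserving isomorphism between rows. This gives (G2) and (G3). Values increase along links, so every row leads back to the unique row without predecessors. This gives (G1).

Now let $\beta=2$. In MSO we can require (L), that every row has a root, and that every node $x$ reaches through predecessors a node $o(x)$ in the row without predecessors. We also require that $o$ restricts on every row to an isomorphism onto that row, preserving parents and sides. Then $o(x)$ represents the position of $x$, and (G2) holds. Two rows have equal values exactly when their leaves with equal $o$ have equal $d$, so we can require (G3) as well.

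Members of $\mathcal K_2$ satisfy this sentence. In any model of it, values increase by one along links, as in Lemma D.1. By induction on the value, the five bits of a node depend only on its position and the value of its row. Form a graph with one row of each value, link equal positions in consecutive rows, and use the pairs (depth, value) modulo $3$. This graph satisfies (S), and (L) for $\beta=1$. So the rows are perfect trees, and (G1) holds.

Finally, if $\mathcal K_\beta$ were definable in $\mathrm{FOC}_2$, it would have protocols of constant cost. Label a large member by colors and transcripts. By Lemma C.4 and (1), we can detach two copies of a nonempty graph. The result is accepted and disconnected, contrary to Lemma D.1. ∎

For each architecture we now give a network that never accepts a non-member, and accepts a member from some time on. For the four rows of Table 1 this time is, respectively,

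$$O(h),\qquad O(2^{h/3}),\qquad O(2^{h/2}),\qquad O(2^h).$$

By Lemma D.1 this proves (b). For ReLU we modify the classes slightly.

### D.2 Truncated ReLU and arbitrary functions

A *program* gives each node a fixed number of registers with values in $[0,1]$. One *step* recomputes them by a fixed circuit. Each gate applies $\sigma$ to a rational affine combination of earlier values at the node, their sums over the neighbors, and their sums over the graph.

Arrange the circuit in $D$ levels, copying values where needed. Use one coordinate per gate, and let the last level be the input of the first. This yields an iterated network that performs one step every $D$ layers. We take $L(n)$ to be a multiple of $D$.

Programs can do the following within a step.

- They can evaluate Boolean connectives and $\mathrm{FOC}_2$ formulas, by Proposition 3.1.
- They can make conditional assignments, since $\sigma(z+a-1)=az$ for a bit $a$ and $z\in[0,1]$.
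- They can compute $|z-z'|=\sigma(z-z')+\sigma(z'-z)$.
- They can test whether a bit is set somewhere, using $\sigma(\sum_{u\in G}a_u)$. So all nodes can follow a common finite control.
- When (L) holds, a node can read a register of its parent, either child or its predecessor. It sums that register over the neighbors whose colors indicate the role in question, and there is at most one such neighbor.

Our program has five phases. If a test fails, it rejects forever.

*Phase 1: shape.* Test (L). Send a wave down from the roots, one level per step. When its front first contains a leaf, test that the front contains only leaves and that all nodes have been visited. This verifies (G1). Meanwhile, move a second wave up from the leaves, once for every two moves of the first. It stops at height $\lfloor h/2\rfloor$, and we *mark* that level. Repeating the first wave lets the control count $h$ steps later on.

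*Phase 2: positions.* Each node stores its side. Then, $h$ times, it compares the stored side with that of its predecessor, if any, and replaces it by that of its parent, if any. This verifies (G2).

*Phase 3: packing.* Each marked node sends a token on a depth-first tour of its subtree. All tokens move in lockstep. A token carries a number $w$, initially $0$, and sets $w\leftarrow(w+d)/2$ at each leaf. A common register $\delta$, initially $1$, is halved at the same steps. In the end each marked node holds a *word*: a multiple of $\delta$ that determines all the digits below it.

*Phase 4: comparison.* Each root sends a token on a depth-first tour down to the marked level. When the token visits a marked node, that node releases its word. The word travels up to the root and then down to all nodes of the row, one edge per step. We use one register for each direction, which is $0$ when idle. Words are released from the same level at different times, so they never collide. The phase ends $2h+2$ steps after the tour.

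Let $z_t(x)$ be the downward register of $x$ at step $t$. Let $x$ be the parent of $y$, both with predecessors. All rows follow the same schedule, and by (G2) the node $y^-$ is one level deeper than $x^-$. So their rows have equal values exactly when $z_t(x^-)=z_{t+1}(y^-)$ for all $t$. The node $y$ adds the absolute differences to a register $e$, truncating at $1$. If (G3) holds, all registers $e$ remain $0$. Otherwise one of them is at least $\delta$.

*Phase 5: amplification.* Double $e$ and $\delta$, with truncation, until $\delta=1$. As $\delta$ is a power of two, the bit $\sigma(2\delta-1)$ detects this moment. Then set a bit $\mathit{done}$. The output is $\sigma(\mathit{done}-\sum_{u\in G}e_u)$.

The tours take $O(2^{h/2})$ steps, and so does the whole program.

For integer weights, mark the leaves, use their digits as words, and omit the packing and the doubling. All registers are then bits, and the program takes $O(2^h)$ steps.

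With arbitrary functions, a register can encode any finite string. After Phases 1 and 2, concatenate the digits on the way up to the root, send the result down, and test (G3) directly. This takes $O(h)$ layers.

### D.3 ReLU

Number the colors $1,\dots,J$. Attach $7j$ pendant nodes, of a new color, to each node of color $j$. The resulting classes have bounded degree, and Lemmas D.1 and D.2 carry over with the larger degree bound. The degree of a node now determines its color. Pendant nodes only keep copies of the common registers.

Let $n$ be the number of nodes of the input, and put $m=2^{\lfloor h/3\rfloor}$. A readout multiplies a common register by $n$. We use this to pack digits in base $n$ as well as in base $2$. Conditional assignments to such large numbers require a large number to represent "true", so the network has two stages.

*First stage: producing a large unit.* ReLU gates simulate $\sigma$. So we can test the conditions on pendant nodes and run Phases 1 and 2. A tour of the subtrees of height $\lfloor h/3\rfloor$ computes $2^{-m}$. We then test that $n\ge2^m$, by amplifying $\sigma(1-n2^{-m})$ to a bit as in Phase 5. All members pass this test.

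If all tests succeed, the control sets a bit $a$ for one step. It sets a bit $a'$ for one step $T$ steps later, where $m\le T=O(m)$ is timed by a tour. Three common unbounded registers, initially $0$, are updated in every step by

$$y\leftarrow ny+a,\qquad z\leftarrow n^2z+a',\qquad W\leftarrow W+\mathrm{ReLU}(y-2|y-z|).$$

When $y=n^t$, we have $z=0$ if $t<T$, and $z=n^{2(t-T)}$ otherwise. Since $n\ge2$, the increment of $W$ vanishes unless $t=2T$. So $W$ is $0$ up to some step, and equals $n^{2T}$ ever after.

*Second stage: a program scaled by $W$.* Take a program as in D.2. Multiply its biases by $W$, and replace $\sigma(\xi)$ by $\mathrm{ReLU}(\xi)-\mathrm{ReLU}(\xi-W)$. It stays at zero while $W=0$. Afterwards it runs with all values multiplied by $W$.

Its scaled color bits come from the degrees. The sum of $W$ over the neighbors of $v$ is $\deg(v)W$, and the scaled gate applied to $\deg(v)W-(7j-1)W$ tests whether $\deg(v)\ge7j$. We also feed it the actual value $\min(1,W)$. In scaled units, we thus have an ordinary program that is given the constant $\eta=1/W\le n^{-2m}$.

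This program marks the levels at heights $\lfloor h/3\rfloor$ and $2\lfloor h/3\rfloor$, using waves as in Phase 1. It then packs twice.

1. A token tours the $m$ leaves below each node of the lower marked level, and computes $\eta\sum_{i<m}d_in^i$, where $d_0,\dots,d_{m-1}$ are their digits. The numbers $\eta n^i\le1$ are generated by readouts.
2. A token from each node of the upper marked level visits the $m$ numbers $w'$ below it, and sets $w\leftarrow(w+w')/2$ at each.

The resulting word is $\eta2^{-m}\sum_{i<m}k_in^i$, where the binary digits of $k_i$ are the bits $d_i$ of the $m$ lower subtrees. As $k_i<2^m\le n$, the word determines all $m^2$ digits.

Run Phase 4 with these words, and double $e$ exactly $m$ times, timed by a tour. Then set $\mathit{done}$. A nonzero $e$ is now at least $\eta$, so its actual value is at least $1$. In actual values, the output is $\sigma(\min(\mathit{done},1)-\sum_{u\in G}e_u)$. Both stages take $O(2^{h/3})$ steps, and their joint circuit becomes an iterated ReLU network as in D.2. ∎

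## E Proof of Theorem 4.3

We eliminate identifiers by a pigeonhole argument, in the spirit of the Ramsey argument of [15]. Consider the $n$-th protocol with identifiers, where $n$ is large enough that $b(n)+1\le\log n$.

In the new protocol, each node keeps a set of candidate identifiers, initially $\{1,\dots,n^2\}$. In each round it determines the message that each candidate would send, given the node's color and the multisets received so far. It sends a most frequent message, breaking ties lexicographically, and discards the candidates that disagree. It chooses its output in the same way.

At the end, every node has at least $n^2/2^{b(n)+1}\ge n$ candidates. On a graph with at most $n$ nodes we can therefore assign distinct surviving candidates to the nodes. By induction on the rounds, the original protocol with this assignment sends the same messages and gives the same outputs as the new one. So the new protocol is correct, has the same cost, and uses no identifiers. It also serves for all smaller $n$, and Theorem 4.1 applies.

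The upper bound is the usual consequence of locality; compare [8]. Let $r$ be the radius in Hanf's theorem for $\alpha$. In a constant number of rounds, with messages of $O(\log n)$ bits, each node learns its $2r$-ball together with the identifiers in it. In one more round it announces the isomorphism type of its $r$-ball. Each node $v$ then knows how often each type of $r$-ball occurs, and how these numbers change when $v$ is marked. By Hanf's theorem, this determines $\alpha(G,v)$. ∎
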